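# The Minimax Value of a Schedule in Randomized Sharpness-Aware Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) propagates every batch twice. Randomized sharpness-aware training (RST) pays for the second propagation only with a scheduled probability. Its convergence guarantee concerns the unpenalized loss, and is best when SAM is never used. We ask instead how accurately any algorithm obeying a given schedule can find the equilibrium of SAM itself. For smooth stochastic problems with a strongly attracting equilibrium and a small radius, we determine the minimax error of every schedule, up to a factor that depends only on the condition number $\kappa$. For constant, linear and single-switch schedules we determine it up to absolute constants. Let $\rho$ be the radius, $\beta$ the smoothness and $\sigma$ the gradient noise. To retain the rate of SAM, the necessary and sufficient fraction of second propagations has order $(\rho\beta/\sigma)^2$ if they are spread evenly, $\kappa^2(\rho\beta/\sigma)^2$ if they come last, and $1$ if they come first. General RST with a constant probability is minimax rate-optimal among all algorithms with the same budget, including those that decide adaptively when to spend it.

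## 1 Introduction

SAM [6] evaluates the gradient of a batch, moves a short distance uphill, and evaluates the same batch again. This often improves generalization, but it doubles the cost of an iteration.

Zhao, Zhang and Hu [15] proposed to let a coin decide whether the second evaluation takes place. Their scheme, RST, takes a SAM step at iteration $t$ with probability $p_t$ and an SGD step otherwise. Its general form, G-RST, enlarges the correction to compensate for the skipped steps. In their experiments, constant schedules and schedules that end with SAM work well, while schedules that end with SGD work poorly.

The convergence theory of such mixtures does not explain this. Both [15] and the later analysis of arbitrary SGD–SAM mixtures in [8] bound the gradient of the original loss, and both bounds get worse as SAM steps are added. They therefore say nothing about how many second propagations are needed, or when.

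We treat a schedule as a limit on the information available to an optimizer, and take the equilibrium of SAM as the target. The *minimax error of a schedule* is the least worst-case error achievable under it. Our contributions are as follows.

1. We give a formula for the minimax error of every schedule, sharp up to a factor $O(\kappa^2)$ (Theorem 1).
2. We prove that constant-probability G-RST is optimal for its budget up to an absolute constant. In the worst case, methods with one propagation per batch do no better in order than SGD (Theorem 2 and Corollary 1).
3. We remove the factor $\kappa^2$ for the constant, linear and single-switch schedules of [15]. Spreading the budget, spending it last and spending it first give three different rates (Theorem 3).
4. We give an anchored version of RST that attains the upper bound for every schedule (Algorithm 1).

### 1.1 Other Related Works

The second propagation has been made periodic [10], triggered by large gradients [8], or removed by perturbing along the momentum [3]. Our lower bounds cover all three designs. The benefit of late SAM was observed in [1, 15], analyzed through escape from sharp minima in [16], and compared at matched budgets in [11]. Si and Yun [13] prove lower bounds for the SAM iteration as a minimizer of the original loss. These works study particular algorithms. We know of no earlier lower bound, over all algorithms, on the number or timing of the second propagations needed to reproduce SAM.

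Our framework is oracle complexity [12], where hiding directions in high dimension is a standard device. Several queries to one sample are studied in [2, 4, 5], with the expected loss as the target. Here the target itself is defined by two queries to one sample. Our upper bounds use known tools: stochastic approximation, randomly applied penalties with inverse-probability weights [7, 15], and the control variate of SVRG [9]. The main new work is in the lower bounds.

## 2 Method

### 2.1 Overview of Randomized Sharpness-Aware Training

Let $\ell(\theta;\xi)$ be the loss of a random batch $\xi$, and let $L=\mathbb E\ell$. Write $\hat g=\nabla\ell/\|\nabla\ell\|$, with $\hat g=0$ where the gradient vanishes. For a radius $\rho$ and a coefficient $\gamma$, define

$$
\Delta(\theta;\xi)=\frac{\gamma}{\rho}\big[\nabla\ell(\theta+\rho\hat g;\xi)-\nabla\ell(\theta;\xi)\big],
\qquad G(\theta)=\nabla L(\theta)+\mathbb E\Delta(\theta;\xi).
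$$

When $\gamma=\rho$, the field $G$ is exactly the mean direction of SAM. In general it is the mean direction of gradient norm regularization [14], a finite-difference version of $\nabla\mathbb E[\ell+\gamma\|\nabla\ell\|]$. G-RST draws $X_t\sim\mathrm{Bernoulli}(p_t)$ and updates

$$
\theta\leftarrow\theta-\alpha\Big(\nabla\ell(\theta;\xi_t)+\frac{X_t}{p_t}\Delta(\theta;\xi_t)\Big). \tag{1}
$$

Its mean direction is also $G$. Our target is the zero $\theta^\star$ of $G$.

### 2.2 The Minimax Error of a Schedule

Let $\mathcal C$ contain all problems, in all finite dimensions, with the following properties.

- **(A1)** Each batch loss has a $\beta$-Lipschitz gradient, and $\mathbb E\|\nabla\ell-\nabla L\|^2\le\sigma^2$ everywhere.
- **(A2)** The fields $\nabla L$ and $G$ have zeros $\theta_L$ and $\theta^\star$, and for all $\theta$,
$$
\langle\nabla L(\theta),\theta-\theta_L\rangle\ge\mu\|\theta-\theta_L\|^2,\qquad
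\langle G(\theta),\theta-\theta^\star\rangle\ge\mu\|\theta-\theta^\star\|^2 .
$$
- **(A3)** The initial point $0$ satisfies $\|\theta_L\|\le\sigma/\beta$.

Assumption (A2) does not require convexity, although our hard instances have $L$ strongly convex and $G$ strongly monotone. Assumption (A3) starts the run in the phase where noise dominates the mean gradient. Put

$$
\kappa=\beta/\mu,\qquad V=\sigma^2/\mu^2,\qquad D=\gamma\beta/\mu .
$$

Since $\|\Delta\|\le\gamma\beta$, applying (A2) at $\theta_L$ gives $\|\theta^\star-\theta_L\|\le D$. Thus $D$ bounds how far the penalty can move the solution. Throughout, we assume

$$
\kappa\ge100,\qquad T\ge\kappa^2,\qquad 0<\rho\le\gamma\le\frac{\sigma}{\kappa\beta}. \tag{2}
$$

The last inequality is the small-radius condition, and is equivalent to $\kappa^2D^2\le V$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

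At iteration $t=1,\dots,T$, an algorithm chooses a point and receives the value and gradient of a fresh independent batch there. If $X_t=1$, it may then query the same batch at any second point. The coins $X_t$ are independent of each other and of the batches. The algorithm may be randomized, knows the parameters and the coins, and has unlimited memory and computation. For its output $\hat\theta$, define

$$
\mathcal E(p)=\inf_{\text{algorithms}}\ \sup_{\mathcal C}\ \mathbb E\|\hat\theta-\theta^\star\|^2 .
$$

### 2.3 Minimax Analysis of RST

**Theorem 1.** *For a schedule $p\in[0,1]^T$, let*

$$
P_k=\sum_{t>k}p_t,\qquad
\Phi(p)=\min_{1\le k\le T}\Big\{\frac Vk+\frac{D^2}{1+P_k}\Big\}.
$$

*Then $\Phi(p)\lesssim\mathcal E(p)\lesssim\Phi(p/\kappa^2)\le\kappa^2\Phi(p)$.*

All proofs are in the Appendix. The two terms of $\Phi$ describe tasks that must be done in order. After $k$ batches, the solution is located only to squared distance $V/k$. The penalty can vary on a finer scale, and measurements taken at the wrong place miss that variation. Only the remaining $P_k$ second propagations can measure it.

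**Theorem 2.** *Suppose that $p_t\ge\bar p>0$ on $m\ge1$ iterations. Run G-RST (1) from $0$ on these iterations, with successive step sizes*

$$
\alpha_j=\frac{4}{\mu(j+32\kappa^2)},\qquad j=0,1,\dots, \tag{3}
$$

*and make no update on the others. The last iterate satisfies*

$$
\mathbb E\|\hat\theta-\theta^\star\|^2\le\frac{128V}{m}+\frac{32D^2}{\bar pm}.
$$

**Corollary 1.** *Let an algorithm choose each $X_t$ itself, after seeing the first response of batch $t$, subject to $\mathbb E\sum_tX_t\le N\le T$ on every problem. Its worst-case error is*

$$
\gtrsim\frac VT+\frac{D^2}{1+N}.
$$

*For $N\ge1$, G-RST with $p_t=N/T$ attains this order. For $N<1$, SGD attains it.*

Adaptive triggers and reuse of past corrections can therefore improve on the Bernoulli trial by at most a constant factor in the worst case.

## 3 Study of the Scheduling Function

### 3.1 Basic Setting and Baselines

By Corollary 1, the schedule $p\equiv1$ has minimax error of order $V/T$, and $p\equiv0$ has minimax error of order $V/T+D^2$. The comparison matters when $V/T\ll D^2$, so that the run is long enough to distinguish the two solutions. We now fix a budget $N=\sum_tp_t\ge1$. The ratio $N/T$ is the extra propagation count of [15].

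### 3.2 Families of Scheduling Functions

**Constant and linear families.** Call a schedule *spread* if $p_t\ge N/T$ on at least half of the iterations. Every constant or linear schedule is spread.

**Piecewise family.** For integer $N$, the *SAM-last* schedule equals $1$ on the last $N$ iterations and $0$ elsewhere. The *SAM-first* schedule is its reversal. These are piecewise groups 1 and 2 of [15].

**Theorem 3.** *Up to absolute constants, the minimax errors are those in the middle column.*

| Schedule | Minimax error $\mathcal E(p)$ | $N/T$ needed for error $O(V/T)$ |
|---|---|---|
| Spread | $V/T+D^2/N$ | $(\gamma\beta/\sigma)^2$ |
| SAM-last | $V/T+\min\{D^2,\ \kappa^2D^2/N\}$ | $\kappa^2(\gamma\beta/\sigma)^2$ |
| SAM-first | $V/T+\min\{D^2,\ V/N\}$ | $1$ |

The last column follows from the middle one when $V/T\ll D^2$. The first two rows also show that neither side of Theorem 1 can be improved for all schedules.

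### 3.3 Summary

- A SAM-first schedule is no better in order than the better of stopping when SAM ends and never using SAM. No record of the early corrections repairs this.
- A SAM-last schedule spends its single propagations before it knows where the penalty will move the solution. Transporting their information to the new location costs the factor $\kappa^2$.
- A constant schedule avoids both losses.

This agrees qualitatively with the recommendations of [15]. Their experiments measure test error of neural networks, which our theorems do not address.

## 4 A General Algorithm for Arbitrary Schedules

G-RST with a SAM-last schedule learns the gradient at the new location from only the last $N$ batches. The following algorithm keeps the information from the earlier batches.

> **Algorithm 1: Anchored RST**
>
> **Input:** a cut time $k\in\{1,\dots,T\}$.
>
> 1. Run $\lfloor k/2\rfloor$ SGD steps from $0$ with step sizes (3). Call the result $\bar\theta$.
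> 2. Let $\bar g$ be the average gradient at $\bar\theta$ of the next $\lceil k/2\rceil$ batches.
> 3. Set $\theta=\bar\theta$. Group the iterations $t>k$ with $X_t=1$ into consecutive pairs. For pair $j=0,1,\dots$, with batches $\xi,\xi'$, update
> $$\theta\leftarrow\theta-\alpha_j\big[\bar g+\nabla\ell(\theta;\xi)-\nabla\ell(\bar\theta;\xi)+\Delta(\theta;\xi')\big].$$
> 4. Return $\theta$.

Each batch in step 3 is propagated twice. Appendix A shows that

$$
\mathbb E\|\hat\theta-\theta^\star\|^2\lesssim\frac Vk+\frac{D^2}{1+P_k/\kappa^2}. \tag{4}
$$

Choosing the best $k$ gives the upper bound of Theorem 1.

## 5 Conclusion

Finding the equilibrium of SAM requires second propagations, and their value depends on their timing. A constant Bernoulli schedule with a rescaled correction uses a given budget optimally, up to an absolute constant.

The results concern fresh batches, a strongly attracting equilibrium and the regime (2). The hard instances have dimension growing with $T$. We have not determined the rates in fixed dimension, or the exact dependence on $\kappa$ for arbitrary schedules.

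## References

[1] M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. *ICML*, 2022.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[3] M. Becker, F. Altrock and B. Risse. Momentum-SAM: Sharpness aware minimization without computational overhead. arXiv:2401.12033.

[4] Q. Chen et al. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.

[5] J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 2015.

[6] P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

[7] F. Hanzely and P. Richtárik. Federated learning of a mixture of global and local models. arXiv:2002.05516.

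[8] W. Jiang, H. Yang, Y. Zhang and J. Kwok. An adaptive policy to employ sharpness-aware minimization. *ICLR*, 2023.

[9] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[10] Y. Liu, S. Mai, X. Chen, C.-J. Hsieh and Y. You. Towards efficient and scalable sharpness-aware minimization. *CVPR*, 2022.

[11] S. Mastromichalakis. Temperon: Full-time SAM quality at a third less wall-clock. arXiv:2609.17575.

[12] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.

[14] Y. Zhao, H. Zhang and X. Hu. Penalizing gradient norm for efficiently improving generalization in deep learning. *ICML*, 2022.

[15] Y. Zhao, H. Zhang and X. Hu. Randomized sharpness-aware training for boosting computational efficiency in deep learning. arXiv:2203.09962.

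[16] Z. Zhou, M. Wang, Y. Mao, B. Li and J. Yan. Sharpness-aware minimization efficiently selects flatter minima late in training. arXiv:2410.10373.

## Appendix A. Proof of the Upper Bounds

We use a standard recursion.

**Lemma 1.** *Let $\theta_{j+1}=\theta_j-\alpha_jh_j$ with step sizes (3), and put $R_j=\mathbb E\|\theta_j-\theta^\star\|^2$. Suppose that $h_j$ has conditional mean $G(\theta_j)+B$, where $B$ is determined before step $0$, and that $\mathbb E\|h_j\|^2\le4\beta^2R_j+S$. Then*

$$
R_j\le\frac{2\mathbb E\|B\|^2}{\mu^2}+\frac{Q}{j+32\kappa^2},\qquad Q=\max\{32\kappa^2R_0,\ 16S/\mu^2\}.
$$

*The same holds with $(\nabla L,\theta_L)$ in place of $(G,\theta^\star)$.*

*Proof.* Expand the square, and use (A2), Young's inequality and $4\alpha_j\beta^2\le\mu/2$. This gives

$$
R_{j+1}\le(1-\alpha_j\mu/2)R_j+\alpha_j\mathbb E\|B\|^2/\mu+\alpha_j^2S .
$$

With $J=j+32\kappa^2$ and $R'_j=R_j-2\mathbb E\|B\|^2/\mu^2$, we get $R'_{j+1}\le(1-2/J)R'_j+Q/J^2$. Induction gives $R'_j\le Q/J$, since $(J-1)/J^2\le1/(J+1)$. ∎

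### A.1 Proof of Theorem 2

Here $B=0$. Using $\|\Delta\|\le\mu D$ and $\beta D\le\sigma$,

$$
\mathbb E\|h_j\|^2\le2\big(\sigma^2+2\beta^2R_j+2\beta^2D^2\big)+\frac{2\mu^2D^2}{\bar p}
\le4\beta^2R_j+6\sigma^2+\frac{2\mu^2D^2}{\bar p}.
$$

Also $R_0\le(\sigma/\beta+D)^2\le4V/\kappa^2$. Apply Lemma 1. ∎

### A.2 Proof of (4)

Lemma 1 applied to SGD gives $\mathbb E\|\bar\theta-\theta_L\|^2\le64V/k$. Condition on the coins. The direction $h_j$ in step 3 has bias $B=\bar g-\nabla L(\bar\theta)$, with $\mathbb E\|B\|^2\le2\sigma^2/k$. Moreover,

$$
\|h_j\|\le\beta\|\theta_j-\theta^\star\|+\|B\|+2\beta\|\bar\theta-\theta_L\|+2\beta D .
$$

Lemma 1 therefore applies with $S\lesssim\beta^2(V/k+D^2)$ and $R_0\lesssim V/k+D^2$. There are $\lfloor Y/2\rfloor$ updates, where $Y=\sum_{t>k}X_t$. Hence the conditional error is $\lesssim V/k+\kappa^2D^2/(Y+\kappa^2)$.

Chebyshev's inequality gives $\mathbb P(Y<P_k/2)\le\min\{1,4/P_k\}$. Thus $\mathbb E(Y+\kappa^2)^{-1}\lesssim(P_k+\kappa^2)^{-1}$, which proves (4). ∎

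## Appendix B. Proof of the Lower Bounds

### B.1 Reduction to Two Propositions

**Proposition 1.** *For $0\le k\le T$, with $V/0=\infty$,*

$$
\mathcal E(p)\gtrsim\min\{V/k,\ D^2/(1+P_k)\}.
$$

*For $k=0$ this also holds for the adaptive algorithms of Corollary 1, with $P_0=N$.*

**Proposition 2.** *For the SAM-last schedule, $\mathcal E(p)\gtrsim D^2\min\{1,\kappa^2/N\}$.*

We also need the elementary bound $V/T$, valid for any use of second propagations. In one dimension, take

$$
\ell=\tfrac\mu2\theta^2+\xi\theta,\qquad \xi\sim\mathcal N(-\mu a,\sigma^2),\qquad a=\pm\sqrt{V/T}.
$$

Then $G(\theta)=\mu(\theta-a)+\gamma\mu\,\mathbb E\,\mathrm{sign}(\mu\theta+\xi)$ is strongly monotone and vanishes at $a$. Both problems lie in $\mathcal C$ because $T\ge\kappa^2$. Any test of the sign of $a$ from $T$ batches has average error probability above $0.15$. So the worst-case squared error is at least $0.15V/T$.

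*Proof of Theorem 1.* Let $k\ge1$ be the first index with $V/k\le D^2/(1+P_k)$. If there is none, then $\Phi(p)\le2V/T$, and we are done. Otherwise $\Phi(p)\le4D^2/(1+P_{k-1})$. By minimality of $k$, Proposition 1 at $k-1$ gives a lower bound of this order. The upper bound is (4). ∎

*Proof of Corollary 1.* Combine the bound $V/T$ with Proposition 1 at $k=0$. Attainment follows from Theorem 2, and for SGD from Lemma 1 and $\|\theta^\star-\theta_L\|\le D$. ∎

*Proof of Theorem 3.* All three rows use the lower bound $V/T$.

- For spread schedules, use Corollary 1 and Theorem 2 with $m\ge T/2$.
- For SAM-last, use Proposition 2. The upper bound is (4) with $k=T-N$ if $N\le T/2$, and Theorem 2 otherwise.
- For SAM-first, use Proposition 1 at $k=N$. The upper bound is the better of SGD and Theorem 2 with $m=N$. ∎

### B.2 Tools

Replacing $\ell(\theta)$ by $\ell(D\theta)/(\beta D^2)$, and $\rho,\gamma$ by $\rho/D,\gamma/D$, we may assume

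$$
\beta=D=1,\qquad\rho\le\gamma=\mu=1/\kappa,\qquad\sigma\ge1 .
$$

Put $\lambda=2\mu$, $b=\sigma/2$ and $c=1/100$. Write $\theta=(x,y,z)\in(\mathbb R^n)^3$ and $\mathcal N_n=\mathcal N(0,I_n/n)$. We let $n\to\infty$ with the problem parameters and $T$ fixed, and $o(1)$ refers to this limit.

The norm $\|\cdot\|_{C^j}$ is the supremum of the operator norms of the derivatives of orders $0,\dots,j$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The cutoff $\omega(\theta)=\chi(\|\theta\|)$ has $C^3$ norm bounded independently of $n$.

A batch contains $\zeta\sim\mathcal N_n$ and an independent uniform unit vector $u$. Its loss is

$$
\ell(\theta)=\frac\lambda2\|\theta\|^2+\langle q,x\rangle+bs+sH(\theta)+K(\theta),
\qquad q=b\zeta-\lambda a,\quad s=\langle u,y\rangle. \tag{5}
$$

The functions $H$ and $K$ may depend on the batch. A bounded first query has $s\approx0$, because it is chosen before $u$ is drawn. The ascent step makes $s$ of order $\rho$, which exposes $\nabla H$.

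**Lemma 2.** *Let $\|a\|\le1/2$. Suppose that $H,K$ are smooth, supported in $\|\theta\|\le2$, and satisfy*

$$
\|H\|_{C^2}\le c,\quad\|H\|_{C^3}\le M,\quad\|K\|_{C^3}\le c\quad\text{a.s.},\qquad\|\mathbb EK\|_{C^2}\le c\mu,
$$

*with $M$ independent of $n$. For large $n$, problem (5) lies in $\mathcal C$, and for every $\theta$,*

$$
\|\theta^\star-\theta+G(\theta)/\lambda\|\le\tfrac14\|\theta^\star-\theta\|\le\tfrac13\|G(\theta)\|/\lambda. \tag{6}
$$

*Proof.* Let $\psi=sH+K$ and $\theta_a=(a,0,0)$. The product rule gives $\|\nabla\psi\|\le4c$, $\|\nabla^2\psi\|\le5c$, and

$$
\|\nabla^2\psi(\theta')-\nabla^2\psi(\theta)\|\le(4c+M|s(\theta)|)\,\|\theta'-\theta\|. \tag{7}
$$

Thus $\|\nabla^2\ell\|\le0.07$, and the gradient variance is at most $(\sqrt2b+4c)^2\le\sigma^2$. This proves (A1).

For a fixed unit vector $e$, we have $|e^\top\nabla^2(sH)e|\le c(|s|+2|\langle u,e_y\rangle|)$. On $\|\theta\|\le2$ this has mean at most $4c/\sqrt n$. Hence $\|\nabla^2\mathbb E\psi\|\le c\mu+o(1)$, and $L$ is $\mu$-strongly convex. The support condition then gives $\|\nabla L(\theta_a)\|\le2c\mu+o(1)$. So $\|\theta_L\|\le1$, which proves (A3).

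Next,

$$
G(\theta)=\lambda(\theta-\theta_a)+\nabla\mathbb E\psi(\theta)+\gamma\lambda\,\mathbb E\hat g+\frac\gamma\rho\,\mathbb E[\nabla\psi(\theta+\rho\hat g)-\nabla\psi(\theta)].
$$

On $\|\theta\|<3$, the $y$-component of the gradient gives $\|\nabla\ell\|\ge b-3\lambda-4c\ge0.4$. The Jacobian of $\hat g$ therefore has norm below $1$. By (7), the Jacobian of the last term has norm at most $\gamma(9c+3M/\sqrt n)$.

On $\|\theta\|>2.5$, the terms containing $\psi$ vanish. There $\mathbb E\hat g$ is locally Lipschitz with constant at most

$$
2\lambda\sup_{x'}\mathbb E\|x'+b\zeta\|^{-1}\le\frac{2\lambda}b\sqrt{\frac n{n-3}}<1,
$$

as one sees by projecting $\zeta$ orthogonally to $x'$.

Altogether, $G-\lambda\,\mathrm{id}$ has Lipschitz constant at most $12c\mu+o(1)\le\lambda/4$. So $G$ is $\mu$-strongly monotone, and it has a unique zero by the contraction principle. The same Lipschitz bound gives the first inequality of (6). The second follows by the triangle inequality. ∎

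**Lemma 3.** *Let $Z=(v,Z')$ have independent $\mathcal N(0,1/n)$ coordinates, with $v\in\mathbb R^n$. Observe finitely many linear functionals of $Z$, each chosen from independent side information and the earlier observations. Let $\mathcal F$ contain all this information. Then $\mathrm{Cov}(v\mid\mathcal F)\preceq I/n$.*

*Suppose that there are an $\mathcal F$-measurable number $\Lambda$ and subspace $U\subset\mathbb R^n$, of codimension at most $2T$, with the following property. Every unit $e\in U$ extends to a vector $(e,e')$ of squared norm at most $\Lambda$ that is annihilated by all the observed functionals. Then*

$$
\mathbb E\|v-\mathbb E[v\mid\mathcal F]\|^2\ge(1-2T/n)/\mathbb E\Lambda .
$$

*Proof.* Each functional is fixed given the past. By successive Gaussian conditioning, $Z$ has conditional covariance $\Pi/n$, where $\Pi$ projects onto the common kernel. For unit $e\in U$, Cauchy–Schwarz against $(e,e')$ gives $\|\Pi(e,0)\|^2\ge1/\Lambda$. Sum over an orthonormal basis of $U$ and apply Jensen's inequality. ∎

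**Lemma 4.** *Draw a problem using hidden parameters that include $v\sim\mathcal N_n$, and fix $\delta>0$ independent of $n$. Suppose that, with probability $1-o(1)$:*

- *the problem lies in $\mathcal C$;*
- *the block $z^\star$ of $\theta^\star$ is a negative multiple of $v$, with $\|z^\star\|\ge\delta$;*
- *the algorithm's run coincides with a coupled auxiliary run.*

*If every estimator of $v$ from the auxiliary run has mean squared error at least $1/2-o(1)$, then the algorithm's worst-case error over $\mathcal C$ is at least $\delta^2/8$.*

*Proof.* From the output form $\hat v=-\hat z/\|\hat z\|$, taking any unit vector if $\hat z=0$. Since $\mathbb E(\|v\|-1)^2\to0$, the auxiliary run has $\mathbb E\|\hat v-v/\|v\|\|^2\ge1/2-o(1)$. The integrand is at most $4$, so we may restrict to the stated event. On it,

$$
\|\hat z-z^\star\|\ge\frac\delta2\,\Big\|\hat v-\frac v{\|v\|}\Big\|.
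$$

Square, take expectations and let $n\to\infty$. ∎

### B.3 Proof of Proposition 1

**The instance.** Put

$$
r=\tfrac1{24}\min\{V/k,\ (1+P_k)^{-1}\}^{1/2},\qquad\varepsilon=n^{-1/4}.
$$

The hidden vectors $a/(6r)$ and $v$ are independent with law $\mathcal N_n$. Each batch contains further independent vectors $w,w',w''\sim\mathcal N_n$. In (5), take

$$
\phi(\theta)=\chi\Big(\frac{\|(x-sq/b-a,\ z)\|}{r}\Big),
$$

$$
H=\eta\,\omega\,\langle w+r\phi v,z\rangle,\qquad K=\eta\varepsilon\,\omega\,\langle w'+\phi w'',z\rangle. \tag{8}
$$

Set $H=K=0$ on batches where one of $\zeta,w,w',w''$ has norm above $2$.

With probability $1-o(1)$ we have $\|a\|\le12r\le1/2$ and $1/2\le\|v\|\le2$. Fix such a pair. On the retained batches, the linear part of the map inside $\phi$ has norm at most $4$. Also $\|z\|\le2r$ on the support of $\phi$. So the $j$-th derivatives of $\phi\langle v,z\rangle$ and $\phi\langle w'',z\rangle$ are $O(r^{1-j})$ for $j\le3$. Consequently,

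$$
\|H\|_{C^2}\lesssim\eta,\qquad\|H\|_{C^3}\lesssim1/r,\qquad\|K\|_{C^3}=o(1).
$$

Lemma 2 applies if $\eta$ is a small absolute constant.

**The equilibrium.** First omit $K$. At $\theta_a=(a,0,0)$,

$$
\nabla\ell=b(\zeta,u,0),\qquad\hat g=\nu(\zeta,u,0),\qquad\nu=(1+\|\zeta\|^2)^{-1/2}.
$$

Both vectors have mean zero. At $\theta_a+\rho\hat g$ we have $s=\rho\nu$ and $z=0$. Also $x-sq/b-a=\rho\nu\lambda a/b$ has norm below $r$. So $\phi=\omega=1$ there, and on retained batches

$$
\nabla(sH)=\eta\rho\nu\,(0,0,w+rv).
$$

Restoring $K$ changes every gradient by $o(1)$. Since $w$ is symmetric and $\nu\to2^{-1/2}$ in probability,

$$
G(\theta_a)=\frac{\mu\eta r}{\sqrt2}(0,0,v)+o(1).
$$

The law of $\ell$ is invariant under orthogonal maps of $z$ that fix $v$. By uniqueness, $z^\star\in\mathbb Rv$. Now (6) shows that $z^\star$ is a negative multiple of $v$, with

$$
\|z^\star\|\ge\frac23\cdot\frac{\eta r\|v\|}{2\sqrt2}-o(1)\ge\frac{\eta r}{10}.
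$$

For the auxiliary run, use (8) for all hidden parameters and all batches, without truncation. It agrees with the true run with probability $1-o(1)$.

**The first $k$ iterations miss the support of $\phi$.** Consider the auxiliary run with $\phi$ replaced by $0$. Its first $k$ iterations depend on $a$ only through $q_1,\dots,q_k$. Condition on these vectors, on the vectors $u_t,w_t,w'_t$, and on the coins and the algorithm's randomness. Then $a$ is Gaussian with covariance $\tau^2I/n$, where

$$
\tau^{-2}=\frac1{36r^2}+\frac{16k}V\le\frac1{18r^2}.
$$

The points $x-sq/b$ associated with the at most $2k$ queries are now fixed. Since $\tau>4r$, each is within $2r$ of $a$ with probability $o(1)$. If none is, then $\phi$ vanishes near every query, and the two runs coincide through iteration $k$. Thus, with probability $1-o(1)$, the auxiliary run has $\phi=0$ at all these queries.

**The information about $v$.** Apply Lemma 3 to $Z=(v,(w_t,w'_t,w''_t)_{t\le T})$. The side information consists of $a$, all $(\zeta_t,u_t)$, the coins and the algorithm's randomness. Given this information and the query, each response is a known affine function of $Z$.

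Let $s_t$ be the value of $s$ at the first query of iteration $t$, or $0$ if that query has norm at least $2$. Let $\phi_t$ be the value of $\phi$ at the second query, or $0$ if there is none. The first query is independent of $u_t$. Together with the previous step, this gives

$$
\mathbb Es_t^2\le4/n,\qquad\mathbb E\sum_t\phi_t^2\le P_k+o(1).
$$

For an adaptive algorithm and $k=0$, the second bound holds with $P_0=N$, by the coupling with the true run.

Let $U$ be the orthogonal complement of the $z$-blocks of all queries. For a unit $e\in U$, consider the shift

$$
v\mapsto v+e,\qquad
(w_t,w'_t,w''_t)\mapsto(w_t,w'_t,w''_t)+r\Big(-\phi_te,\ \frac{s_t\phi_t}{\varepsilon}e,\ -\frac{s_t}\varepsilon e\Big).
$$

By (8), it changes the loss of batch $t$ by exactly

$$
\eta r\,\omega\,(s-s_t)(\phi-\phi_t)\langle e,z\rangle .
$$

At each query, either $\omega$ and its gradient vanish, or two of the last three factors vanish. The shift therefore changes no observed value or gradient. Its squared norm is at most

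$$
\Lambda=1+r^2\sum_t\phi_t^2+\frac{2r^2}{\varepsilon^2}\sum_ts_t^2,
$$

and $\mathbb E\Lambda\le1+r^2P_k+o(1)\le2$. Lemmas 3 and 4 give a worst-case error of at least $\eta^2r^2/800$. ∎

### B.4 Proof of Proposition 2

We let the penalty move the equilibrium in a hidden direction $f$, and place the information about $v$ at the new location.

**The instance.** Let $f,v\sim\mathcal N_n$ be independent. With probability $1-o(1)$, both norms lie in $[1/2,2]$. For such a pair, take $a=0$ and $H=\eta\omega\langle f,x\rangle$ in (5). Here $\eta\le c$ is an absolute constant small enough that $\|H\|_{C^3}\le c$.

Let $G_0$ and $\theta_0$ be the field and equilibrium when $K=0$. At the origin, $\hat g=\nu(\zeta,u,0)$, and the correction due to $sH$ is $\mu\eta\nu\,(f,\langle f,\zeta\rangle u,0)$. Hence $G_0(0)=\mu\eta(f,0,0)/\sqrt2+o(1)$. Symmetry and (6) give $\theta_0=(x_0,0,0)$, where $x_0$ is a negative multiple of $f$ and

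$$
\eta/10\le\|x_0\|\le\eta .
$$

Put $r_0=\eta/40$. If $\kappa<4/r_0$, then $\kappa$ is bounded by an absolute constant, and Proposition 1 at $k=0$ proves the claim. We may therefore assume $\rho\le\mu\le r_0/4$.

Let $r=\min\{1,\kappa/\sqrt N\}$. Each batch draws $W=w+\mu rv$, with an independent $w\sim\mathcal N_n$. Define

$$
\widetilde W=W\,\mathbf 1\{\|W\|\le3\},\qquad
K=\eta'\,\chi(\|\theta-\theta_0\|/r_0)\,\langle\widetilde W,z\rangle .
$$

Since $\mathbb E\widetilde W=\mu rv+o(1)$, we have $\|K\|_{C^3}\lesssim\eta'$ and $\|\mathbb EK\|_{C^2}\lesssim\eta'\mu$. Lemma 2 applies if $\eta'$ is a small absolute constant.

**The equilibrium.** Use the identity

$$
\Delta=\gamma\int_0^1\nabla^2\ell(\theta+t\rho\hat g)\,\hat g\,dt .
$$

Adding $K$ changes the Hessian, and $\hat g$ at $\theta_0$, by $O(\eta')$. The third derivatives are bounded by an absolute constant. Hence $\|G(\theta_0)\|=\|G(\theta_0)-G_0(\theta_0)\|\lesssim\eta'\mu$. After decreasing $\eta'$ if needed, (6) gives $\|\theta^\star-\theta_0\|\le r_0/2$.

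Let $\theta'=(x^\star,y^\star,0)$. Both cutoffs equal $1$ within distance $\rho$ of $\theta'$, so

$$
G_z(\theta')=\eta'\,\mathbb E\Big[\Big(1+\frac{\gamma\lambda}{\|\nabla\ell(\theta')\|}\Big)\widetilde W\Big].
$$

The denominator depends on $W$ only through $\|W\|$. Given $\|W\|$, the vector $W$ has density on its sphere proportional to $\exp(n\mu r\langle v,W\rangle)$. Its conditional mean is thus a nonnegative multiple of $v$. Therefore $G_z(\theta')=Av$ with $A\ge\eta'\mu r-o(1)$.

By symmetry, $z^\star\in\mathbb Rv$. Applying (6) at $\theta'$ gives $\|z^\star+Av/\lambda\|\le\|z^\star\|/4$. So $z^\star$ is a negative multiple of $v$, with $\|z^\star\|\ge\eta'r/6$ for large $n$.

**The first $T-N$ iterations miss the support of $K$.** Run these iterations with $K=0$ and unrestricted $f$. Each has a single query $\theta_t=(x_t,y_t,z_t)$. Apply Lemma 3 to $(f,\zeta_1,\dots,\zeta_{T-N})$, with the $u_t$ and the algorithm's randomness as side information.

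Let $d_t$ be the value of $s\omega$ at $\theta_t$, so that $\mathbb Ed_t^2\le4/n$. For a unit $e$ orthogonal to all $x_t$, shift $f$ by $e$ and $\zeta_t$ by $-\eta d_te/b$. The loss of batch $t$ changes by

$$
\eta(s\omega-d_t)\langle e,x\rangle,
$$

whose value and gradient vanish at $\theta_t$. The squared norm of the shift has mean $1+o(1)$.

Since $\mathbb E\|f\|^2=1$, Lemma 3 gives $\mathbb E\|\mathbb E[f\mid\mathcal F]\|^2=o(1)$. With its covariance bound, this implies

$$
\mathbb E\big\langle f,x_t/\|x_t\|\big\rangle^2=o(1),
$$

where $0/\|0\|$ is read as $0$. Every point in the support of $K$ satisfies $\|x-x_0\|\le\|x_0\|/2$, and hence $|\langle f,x/\|x\|\rangle|\ge\sqrt3/4$. By Markov's inequality and a union bound, all these queries miss that support with probability $1-o(1)$.

**The information about $v$.** For the auxiliary run, omit $K$ during the first $T-N$ iterations, and omit it throughout if $\|f\|\notin[1/2,2]$. This agrees with the true run with probability $1-o(1)$.

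Because $\theta_0$ depends only on $f$, the auxiliary run depends on $v$ only through the last $N$ vectors $W_t=w_t+\mu rv$. Their Gaussian posterior has mean squared error

$$
\frac1{1+N\mu^2r^2}\ge\frac12 .
$$

Lemma 4 gives $\mathcal E(p)\gtrsim r^2=\min\{1,\kappa^2/N\}$. Undoing the normalization multiplies this by $D^2$. ∎
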